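# Preconditioning the Check Loss: Nearly Optimal Communication Rounds for Distributed Penalized Quantile Regression

Claude

*Autonomous unpublished manuscript*

Surrogate loss methods let a master machine use its own data as a preconditioner while the other machines send gradients. Their theory rests on a smooth loss or a smooth error density. This article gives a theory for quantile regression that needs neither. Suppose the master knows a matrix with $m$ rows whose $\ell_1$ seminorm dominates that of the averaged pooled design. For the weighted lasso and other nonnegative polyhedral penalties, we construct a surrogate iteration that sends one $p$-vector per machine per round. Its objective error after $T$ rounds is at most $4R\{2+\log(m+1)\}/T$, where $R$ is a known bound on the initial error in that seminorm. The responses and the number of machines are arbitrary. Consequently, for every data set and a fixed quantile level, one set-up message of $O(p\log p)$ rows per machine and $O(\varepsilon^{-1}\log p)$ further rounds give a $(1+\varepsilon)$-approximate minimizer. Earlier methods with a fixed preconditioner give $\varepsilon^{-2}\log p$ or $\varepsilon^{-1}\sqrt p$ rounds. We also prove that, with three or more machines, no protocol whose workers send at most $10^{-4}p^2/T^5$ bits per round can improve on the order $R/T$ in the worst case.

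## 1. Introduction

Large data sets are often held in pieces by machines that compute quickly but communicate slowly. The cost of an analysis is then governed by the number of communication rounds. In the surrogate likelihood approach [1–3], the master minimizes its own loss plus a linear correction built from the gradients of the other machines. This is a form of preconditioning [4]. If the master's Hessian is within a constant factor of the pooled Hessian, the number of rounds depends neither on the dimension nor on the conditioning of the data.

The check loss of quantile regression [5] is piecewise linear, so this explanation does not apply to it. Hu, Li and Wu [6] applied the surrogate to it directly, solved the master's problem by the proximal ADMM of Gu et al. [7], and stated that the iterates converge to the pooled minimizer at rate $O(1/t)$. Their iteration can in fact cycle (Example 1). Other work recovers curvature from the error distribution [8–10]. For instance, Tan, Battey and Zhou [9] obtain geometric convergence down to the statistical error, assuming sub-Gaussian covariates and a Lipschitz conditional density that is positive at the quantile. Such conditions exclude tied responses, and they deteriorate for rare binary covariates such as the mutation indicators analyzed in [6].

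We ask what remains when they are all dropped. *If the master's data approximate the pooled data within a constant factor in the $\ell_1$ sense, how many rounds of vector messages give relative error $\varepsilon$?* Every data set has such an approximation with $O(p\log p)$ rows [11, 12], so the question concerns all quantile regression problems. The known techniques and our result compare as follows.

| Method | Rounds |
|---|---|
| Mirror descent in $\ell_1$ geometry [13] | $\varepsilon^{-2}\log p$ |
| Smoothing after Euclidean preconditioning [14–16] | $\varepsilon^{-1}\sqrt p$, up to logarithms |
| Theorems 2 and 3 | $\varepsilon^{-1}\log p$ |
| Lower bound for large $p$ (Theorem 4) | $\varepsilon^{-1}/\sqrt{\log(1/\varepsilon)}$ |

Interior point methods reach high accuracy but take about $\sqrt p$ rounds [17]. Iterative refinement for $\ell_q$ regression builds a new sample at every step [18]. One-shot sampling uses $\varepsilon^{-2}p\log p$ rows [12].

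The closest result is Sherman's area-convexity method [19, 20]. It attains the rate $(\log m)/T$ for a matrix whose columns have bounded $\ell_1$ norm, and it uses the entrywise absolute values of that matrix. To apply it here, the pooled design would have to be the product of such a matrix with the master's design. Even for Gaussian covariates, this factorization costs a factor of order $\sqrt{p/\log p}$ (Example 3). Our method needs only an inequality between two seminorms.

The construction has three parts. Each observation smooths its own check loss, with a bandwidth determined by the quadratic variation of its residual. Gaussian averaging transfers the total quadratic variation from the workers' rows to the master's rows. The master controls the latter through a surrogate that remembers the range of its past fitted values.

Several ingredients have earlier sources. The workers' rule is optimistic online learning with coordinatewise steps [21, 22], used in a game as in [23]. The transfer is the argument of Marcinkiewicz and Zygmund [24]. The master's surrogate combines a logarithmic mirror map, of the kind studied in [25], with the pathwise proofs of the Doob and Burkholder–Davis–Gundy inequalities [26, 27]. Martingale inequalities were previously turned into online algorithms in [28]. Our lower bound splits a chain between two machines, as Arjevani and Shamir [29] did for a restricted class of algorithms. To cover all protocols, it combines the pattern of pointer chasing [30] with a transport inequality.

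Section 2 introduces the problem and the surrogate, and Section 3 gives the algorithms. Section 4 states the results, Section 5 compares them with earlier methods on three examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Penalized Distributed Quantile Regression

Let $N=kn$ observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ be divided among machines $\mathcal M_1,\dots,\mathcal M_k$, where $k\ge2$. Machine $\mathcal M_j$ holds the $n$ indices in $I_j$ and has design matrix $X_j$. The pooled design is $X$, and $\mathcal M_1$ is the master. For $0<\tau<1$, put $\tau_0=\min(\tau,1-\tau)$ and $\rho_\tau(u)=(\tau-\frac12)u+\frac12|u|$. We minimize

$$
F(\beta)=\mathcal L_N(\beta)+P(\beta),\qquad \mathcal L_N(\beta)=\frac1N\sum_{i=1}^N\rho_\tau(y_i-x_i^T\beta),\tag{1}
$$

and write $F^*=\inf F$. The main example is $P(\beta)=\lambda\|w\circ\beta\|_1$. It covers the lasso, the adaptive lasso, and each step of the local linear approximation to SCAD.

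With $\mathcal L_1$ the master's average loss, the surrogate in [6] is

$$
\mathcal L_1(\beta)-\langle\beta,\nabla\mathcal L_1(\beta^{t-1})-\nabla\mathcal L_N(\beta^{t-1})\rangle.\tag{2}
$$

We keep this form, but replace the local loss and the pooled subgradient.

Let the master know a matrix $B\in\mathbb R^{m\times p}$, typically a multiple of $X_1$. Fix a starting point $\beta^0$ and a number $\delta>0$. Define

$$
z(\beta)=B(\beta-\beta^0),\qquad z^t=z(\beta^t),\qquad \overline z_l^{\,t}=\max_{0\le s\le t}z_l^s,\qquad \underline z_l^{\,t}=\min_{0\le s\le t}z_l^s,
$$

and let $\varphi(u)=\operatorname{sgn}(u)\log(1+|u|/\delta)$. In round $t$ the local loss is replaced by

$$
\Psi_t(\beta)=2\sum_{l=1}^m\int_0^{z_l(\beta)}\left\{\varphi(u)+\varphi(u\vee\overline z_l^{\,t-1})+\varphi(u\wedge\underline z_l^{\,t-1})\right\}du.\tag{3}
$$

This function is convex and continuously differentiable. Its curvature doubles when a fitted value leaves the range it has visited so far. Given a vector $g^t$ from the workers, the new surrogate is

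$$
\widetilde{\mathcal L}_t(\beta)=\Psi_t(\beta)-\langle\beta,\nabla\Psi_t(\beta^{t-1})-g^t\rangle.\tag{4}
$$

## 3. Algorithm Analysis

Write $r_i^s=y_i-x_i^T\beta^s$. In round $t$, the machine holding observation $i$ computes

$$
u_i^t=\sum_{s=1}^{t-1}r_i^s+r_i^{t-1},\qquad h_i^{t-1}=\Big\{\sum_{s=1}^{t-1}(r_i^s-r_i^{s-1})^2\Big\}^{1/2},
$$

$$
\theta_i^t=\tau-\tfrac12+\tfrac12\operatorname{clip}(u_i^t/h_i^{t-1}).\tag{5}
$$

Here clip is the projection onto $[-1,1]$, with $\operatorname{clip}(u/0)=\operatorname{sgn}(u)$ and $\operatorname{sgn}(0)=0$. Thus $\theta_i^t\in[\tau-1,\tau]$ is a smoothed subgradient of $\rho_\tau$ at the averaged residual $u_i^t/t$, with bandwidth $h_i^{t-1}/t$. A worker stores three numbers per observation. Its work per round has the same order as one subgradient evaluation.

**Algorithm 1** (preconditioned surrogate iteration). Input: $B$, $\beta^0$, $\delta$, $T$. For $t=1,\dots,T$:

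1. The master broadcasts $\beta^{t-1}$.
2. Each $\mathcal M_j$ computes (5) and returns $g_j^t=-n^{-1}\sum_{i\in I_j}\theta_i^tx_i$.
3. The master sets $g^t=k^{-1}\sum_jg_j^t$ and takes $\beta^t\in\arg\min_\beta\{\widetilde{\mathcal L}_t(\beta)+P(\beta)\}$.

Output: $\bar\beta^T=T^{-1}\sum_{t=1}^T\beta^t$.

Step 3 is a convex program that needs no communication. If $B$ is diagonal and $P$ is a weighted lasso penalty, it separates into $p$ scalar problems.

For relative error we restart the iteration. The constant $\kappa$ below is that of condition C3 in the next section.

**Algorithm 2** (restarted iteration). Input: $B$, $\beta^0$, $\kappa$, an integer $J\ge0$, and $\varepsilon\in(0,1]$. Put $\Gamma=8\kappa\{2+\log(m+1)\}$.

1. Run Algorithm 1 $J$ times with $T=\lceil2\Gamma\rceil$, and then once with $T=\lceil3\Gamma/\varepsilon\rceil$. Each run starts from the output of the preceding one.
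2. Before each run, use one round to find the value $F_0$ of $F$ at its starting point. Stop if $F_0=0$, and otherwise set $\delta=2\kappa F_0/m$.

Output: the last point $\widetilde\beta$.

## 4. Convergence Properties

We use the following conditions.

**C1.** $N^{-1}\|X\Delta\|_1\le\|B\Delta\|_1$ for all $\Delta\in\mathbb R^p$.

**C2.** $P:\mathbb R^p\to[0,\infty]$ is closed and convex, and $P(\beta^0)<\infty$. Either $P$ is polyhedral or $B$ has full column rank.

**C3.** For a known $\kappa\ge1$, $\|B(\beta-\beta')\|_1\le\kappa\{F(\beta)+F(\beta')\}$ for all $\beta,\beta'$.

*Remark 1.* Condition C1 replaces the usual comparison of Hessians and does not involve the responses. The last part of C2 only ensures that Step 3 has a solution. Condition C3 says that $B$ is not too large, and it is needed only for relative error.

**Theorem 1** (convergence rate). *Under C1 and C2, Algorithm 1 is well defined. For every $T\ge1$, $\delta>0$ and $\beta\in\mathbb R^p$, with $z=B(\beta-\beta^0)$,*

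$$
F(\bar\beta^T)-F(\beta)\le\frac4T\left[\|z\|_1\Big\{1+\log\Big(1+\frac{\|z\|_\infty}{\delta}\Big)\Big\}+m\delta\right].\tag{6}
$$

*In particular, if $\|z\|_1\le R$ and $\delta=R/m$, then*

$$
F(\bar\beta^T)-F(\beta)\le\frac{4R\{2+\log(m+1)\}}{T}.\tag{7}
$$

*Both bounds remain valid if the master uses $g^t+e^t$ in place of $g^t$, provided $|\langle e^t,\Delta\rangle|\le\eta_t\|B\Delta\|_1$ for all $\Delta$, where $\eta_t\ge0$ and $\sum_{t\le T}\eta_t\le1/2$.*

By (6), choosing $\delta$ too small costs only a logarithm. The last assertion allows rounded messages.

**Theorem 2** (relative error). *Under C1–C3, Algorithm 2 uses $O\{\kappa\log(m+1)(J+\varepsilon^{-1})\}$ rounds, and*

$$
F(\widetilde\beta)\le F^*+\frac\varepsilon3\{2F^*+2^{-J}F(\beta^0)\}.
$$

*In particular, $F(\widetilde\beta)\le(1+\varepsilon)F^*$ whenever $F(\beta^0)\le2^JF^*$.*

The next theorem supplies $B$ for arbitrary data, and then for identically distributed covariates without any set-up communication.

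**Theorem 3** (choice of the preconditioner).

*(a) Let the data and their allocation be arbitrary, and let $P\ge0$ be a proper polyhedral convex function. After each worker sends $O(p\log 2p)$ rows of length $p+1$, the master can form $B$ and $\beta^0$ satisfying C1–C3, with $m=O(p\log2p)$, $\kappa=4/\tau_0$ and $F(\beta^0)\le\kappa F^*$. For fixed $\tau$, a $(1+\varepsilon)$-approximate minimizer is therefore found in*

$$
O(\varepsilon^{-1}\log 2p)
$$

*further rounds, whatever the values of $N$ and $k$.*

*(b) Let the $x_i$ be independent and identically distributed with $\|x_i\|_\infty\le K$, and let the responses be arbitrary. For $0<\alpha<1/2$, put*

$$
\nu=4K\sqrt{\frac{\log(2p/\alpha)}{n}},\qquad B=\begin{pmatrix}X_1/n\\ \nu I_p\end{pmatrix}.
$$

*With probability at least $1-2\alpha$, C1 holds. If $P=\lambda\|\cdot\|_1$ with $\lambda>0$, then C3 holds on the same event with $\kappa=\max(1/\tau_0,\,2\nu/\lambda)$.*

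Part (b) allows $p\gg n$ and uses no restricted eigenvalue condition.

For the lower bound, a *$(T,b)$-protocol* has $T$ rounds. In each round the master sends anything it likes, and the workers then simultaneously return $b$ bits each. The master finally outputs $\widetilde\beta$. Computation is unrestricted and randomization is allowed.

**Theorem 4** (lower bound). *Let $k\ge3$, $\kappa\ge8$, $0<\tau<1$, $T,b\ge1$ and $p\ge100\sqrt{bT^5}$. There is a family of data sets with $n=O(p)$, $P=0$ and $\beta^0=0$ that has the following properties. The master's data, a multiple $B$ of $X_1$, and a number $R>0$ are the same throughout the family, and C1–C3 hold. For every $(T,b)$-protocol, there is a member of the family on which, with probability at least $1/4$,*

$$
F(\widetilde\beta)-\min_{\|B\beta\|_1\le R}F(\beta)\ge\frac{R}{64(T+1)}\tag{8}
$$

*and*

$$
\frac{F(\widetilde\beta)}{F^*}\ge1+\frac{\kappa}{128(T+1)\sqrt{2\log\{200(T+1)\}}}.\tag{9}
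$$

*Remark 2.* On this family, the workers in Algorithm 1 need only $O(p\log kp)$ bits per round, as shown at the end of the Appendix. For fixed $k$, the algorithm is therefore covered by Theorem 4 when $p$ is a large multiple of $T^6$. Bounds (7) and (8) then differ by a factor $O(\log 2T)$. Similarly, (9) shows that the dependence $\kappa/\varepsilon$ in Theorem 2 is optimal up to logarithms.

## 5. Comparative Analysis

**Example 1** (the unmodified surrogate). Take $k=n=2$, $p=1$, $x_i=1$, $\tau=1/2$ and $P(\beta)=\lambda|\beta|$ with $0<\lambda<1/8$. The master's responses are $0$ and $1$, and both responses of the worker are $1/2$. Use the subgradient $0$ at a zero residual.

The master's own fit is $0$. The correction $\nabla\mathcal L_N-\nabla\mathcal L_1$ equals $-1/8$ at $0$ and $1/8$ at $1$. Exact minimization of (2) plus the penalty therefore gives $0,1,0,1,\dots$, whereas the pooled minimizer is $1/2$. So the convergence stated in [6, Theorem 3] requires a change of algorithm.

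**Example 2** (rare indicators). Let $N=p$ and $X=I_p$. Bounds based on Euclidean preconditioning measure the initial error in a Hilbert norm $|\cdot|$ satisfying $|\Delta|\ge\|X\Delta\|_1/N$. Let $\mathbf e_j$ be the coordinate vectors. Averaging over independent signs gives

$$
\sum_j|\mathbf e_j|^2=\mathbb E\Big|\sum_j\pm\mathbf e_j\Big|^2\ge1.
$$

Hence $|\mathbf e_j|\ge\sqrt p\,\|X\mathbf e_j\|_1/N$ for some $j$. No choice of ellipsoid removes the factor $\sqrt p$ from those bounds.

**Example 3** (Gaussian covariates). Let $k=2$, $n=Cp$, $x_i\sim N(0,I_p)$ independently, and $B=2X_1/n$. For a large constant $C$, both empirical seminorms are uniformly close to $\sqrt{2/\pi}\|\Delta\|_2$ with high probability, so C1 holds.

Suppose $X/N=MB$. For an observation held by the worker, the corresponding row $M_i$ satisfies $\|x_i\|_2^2\le4\|M_i\|_1\|X_1x_i\|_\infty$. With high probability, $\|x_i\|_2^2\ge p/2$ and $\|X_1x_i\|_\infty=O(\sqrt{p\log p})$ for all $n$ such observations. Since $M$ has $n$ columns, one of them has $\ell_1$ norm of order at least $\sqrt{p/\log p}$. This factor enters the bound of [19], but it is absent from (7).

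Theorem 1 also gives something new in the setting of [19]. Let the columns of $A$ have $\ell_1$ norm at most one, and minimize $\|A\beta-a\|_1+c^T\beta$ over the simplex. Take $\tau=1/2$, $X=2NA$, $y=2Na$, $B=2I_p$ and $R=4$. Let $P$ equal $c^T\beta-\min_jc_j$ on the simplex and $+\infty$ elsewhere. Then (7) gives error at most $16\{2+\log(p+1)\}/T$, using only products with $A$ and $A^T$ and none with the matrix of absolute values.

## 6. Discussion

Domination in $\ell_1$ plays the role for quantile regression that similarity of Hessians plays for smooth losses. It gives the rate $1/T$ with only logarithmic dependence on the size of the problem. In high dimension, protocols with vector messages cannot do substantially better. Since Theorems 1 and 2 are deterministic, they can be combined with any statistical guarantee for approximate minimizers of (1).

The results have limits. They concern the worst case, and under the assumptions of [9] the method given there reaches the statistical error in fewer rounds. They count communication and not the master's computing time, and we report no simulations. The lower bound treats $B$ as given and does not cover messages as long as the set-up message in Theorem 3(a). We do not know whether the factor $\log(m+1)$ is necessary.

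## Appendix

The first lemma concerns one observation, whose index we omit.

**Lemma A.1.** *For any real numbers $r^0,\dots,r^T$, the weights (5) satisfy*

$$
\rho_\tau\Big(\sum_{t=1}^Tr^t\Big)\le\sum_{t=1}^T\theta^tr^t+2h^T,\qquad h^T=\Big\{\sum_{t=1}^T(r^t-r^{t-1})^2\Big\}^{1/2}.
$$

*Proof of Lemma A.1.* For $h\ge0$, let

$$
f_h(u)=\max_{|\vartheta|\le1/2}\{\vartheta u+h(\tfrac14-\vartheta^2)\}.
$$

This is convex in $u$, with $f_h(u)\ge|u|/2$ and $f_{h'}\le f_h+(h'-h)/4$ for $h'\ge h$. Its slopes lie in $[-\frac12,\frac12]$, and $\frac12\operatorname{clip}(u/h)$ is a subgradient. For $h>0$ its derivative is $1/(2h)$-Lipschitz.

Put $A_t=\sum_{s=1}^tr^s$, $c_t=r^t-r^{t-1}$, $\vartheta_t=\theta^t-\tau+\frac12$ and $h=h^{t-1}$. Then $\vartheta_t\in\partial f_h(u^t)$, $u^t=A_{t-1}+r^{t-1}$ and $A_t=u^t+c_t$. With $0/0=0$, it follows that

$$
f_h(u^t)\le f_h(A_{t-1})+\vartheta_tr^{t-1},\qquad
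f_h(A_t)\le f_h(u^t)+\vartheta_tc_t+\frac{c_t^2}{\max(4h,|c_t|)}.
$$

We have $c_t^2=(h^t-h)(h^t+h)$ and $h^t+h\le2h+|c_t|\le\frac32\max(4h,|c_t|)$. So the last fraction is at most $\frac32(h^t-h)$, and

$$
f_{h^t}(A_t)-f_{h^{t-1}}(A_{t-1})\le\vartheta_tr^t+\tfrac74(h^t-h^{t-1}).
$$

Sum over $t$, using $f_0(0)=0$, and add $(\tau-\frac12)A_T$ to both sides. ∎

**Lemma A.2.** *Under C1, any vectors $\Delta^1,\dots,\Delta^T$ satisfy*

$$
\frac1N\sum_{i=1}^N\Big\{\sum_t(X\Delta^t)_i^2\Big\}^{1/2}\le\sum_{l=1}^m\Big\{\sum_t(B\Delta^t)_l^2\Big\}^{1/2}.
$$

*Proof of Lemma A.2.* Apply C1 to $\sum_t\gamma_t\Delta^t$, where the $\gamma_t$ are independent standard normal variables. Take expectations and use $\mathbb E|\sum_t\gamma_ta_t|=\sqrt{2/\pi}\,\|a\|_2$. ∎

The next lemma concerns one row of $B$. It is the step that needs the running extrema in (3).

**Lemma A.3.** *Let $z_0=0,z_1,\dots,z_T$ be real numbers, with running maxima $\overline z_t$ and minima $\underline z_t$. Put*

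$$
H_t=2\{\varphi(z_t)+\varphi(\overline z_t)+\varphi(\underline z_t)\},\qquad S=\Big\{\sum_{t=1}^T(z_t-z_{t-1})^2\Big\}^{1/2}.
$$

*For every real $z$,*

$$
\sum_{t=1}^T(H_t-H_{t-1})(z-z_t)+2S+\frac12\max_t|z-z_t|
\le4|z|\Big\{1+\log\Big(1+\frac{|z|}\delta\Big)\Big\}+4\delta.\tag{A.1}
$$

*Proof of Lemma A.3.* By symmetry, assume $z\ge0$. Write $a=\overline z_T$, $a'=-\underline z_T$, $A=\delta+a+a'$ and $u=\delta+z$.

Let $G(x)=\int_0^x\varphi$, so that $G(z)=u\log(u/\delta)-z$. Let $D(x,x')=G(x)-G(x')-\varphi(x')(x-x')\ge0$. On the range of the path, $G''(x)=1/(\delta+|x|)\ge1/A$. The three-point identity gives

$$
\begin{aligned}
\sum_t\{\varphi(z_t)-\varphi(z_{t-1})\}(z-z_t)
&=D(z,0)-D(z,z_T)-\sum_tD(z_t,z_{t-1})\\
&\le G(z)-\frac{S^2}{2A}.
\end{aligned}\tag{A.2}
$$

The running maximum changes only when $z_t=\overline z_t$. Therefore

$$
\sum_t\{\varphi(\overline z_t)-\varphi(\overline z_{t-1})\}(z-z_t)
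\le\int_0^a\frac{z-s}{\delta+s}\,ds=u\log(1+a/\delta)-a.\tag{A.3}
$$

In the same way,

$$
\sum_t\{\varphi(\underline z_t)-\varphi(\underline z_{t-1})\}(z-z_t)
\le\int_0^{a'}\frac{-z-s}{\delta+s}\,ds\le\delta\log(1+a'/\delta)-a'.\tag{A.4}
$$

Also $2S-S^2/A\le A$ and $\max_t|z-z_t|\le z+a+a'$. Doubling (A.2)–(A.4) and adding, we bound the left side of (A.1) by

$$
2G(z)+\delta+\frac z2+\Big\{2u\log\Big(1+\frac a\delta\Big)-\frac a2\Big\}+\Big\{2\delta\log\Big(1+\frac{a'}\delta\Big)-\frac{a'}2\Big\}.
$$

The first brace is largest at $a=4u-\delta$. Since $2\log4-2<1$, it is at most $2u\log(u/\delta)+u+\delta/2$. The same calculation bounds the second brace by $3\delta/2$. The total is at most $4u\log(u/\delta)+4\delta$. Finally, $u\log(u/\delta)\le z+z\log(1+z/\delta)$. ∎

*Proof of Theorem 1.* We allow the perturbations $e^t$ throughout. By C1 and the assumption on $e^t$, the vector $g^t+e^t$ is orthogonal to $\ker B$. The surrogate is therefore a continuous function of $z(\beta)$. It is coercive in $z(\beta)$ because $\varphi(u)\to\pm\infty$ as $u\to\pm\infty$.

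If $B$ is injective, a minimizer exists. If $P$ is polyhedral, the function $z\mapsto\inf\{P(\beta):z(\beta)=z\}$ is polyhedral, and the infimum is attained when finite [31, Section 19]. A minimizer again exists.

Fix $\beta$ with $P(\beta)<\infty$; otherwise there is nothing to prove. For each row $l$, let $H_l^t$ and $S_l$ be the quantities of Lemma A.3 for the path $(z_l^t)$. By (3),

$$
\nabla\Psi_t(\beta^{t-1})=B^TH^{t-1},\qquad\nabla\Psi_t(\beta^t)=B^TH^t.
$$

Optimality in Step 3 gives $-g^t-e^t-B^T(H^t-H^{t-1})\in\partial P(\beta^t)$.

Define $Q_t(\beta)=N^{-1}\sum_i\theta_i^t(y_i-x_i^T\beta)+P(\beta)$. Its affine part has gradient $g^t$, and $Q_t\le F$ because $\theta_i^t\in[\tau-1,\tau]$. Hence

$$
Q_t(\beta^t)\le F(\beta)+\langle H^t-H^{t-1},z-z^t\rangle+\eta_t\|z-z^t\|_1.\tag{A.5}
$$

Next use homogeneity of $\rho_\tau$, convexity of $P$ and Lemma A.1, followed by Lemma A.2 with $\Delta^t=\beta^t-\beta^{t-1}$. This gives

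$$
TF(\bar\beta^T)\le\sum_tQ_t(\beta^t)+\frac2N\sum_ih_i^T\le\sum_tQ_t(\beta^t)+2\sum_lS_l.\tag{A.6}
$$

Combining (A.5) and (A.6),

$$
T\{F(\bar\beta^T)-F(\beta)\}\le\sum_{l=1}^m\Big[\sum_t(H_l^t-H_l^{t-1})(z_l-z_l^t)+2S_l+\frac12\max_t|z_l-z_l^t|\Big].
$$

Lemma A.3 now proves (6). Bound (7) follows from $\|z\|_\infty\le R$. ∎

*Proof of Theorem 2.* Consider a run whose starting point has value $F_0>0$. By C3, every $\beta$ with $F(\beta)\le F_0$ lies within $R=2\kappa F_0$ of that point in the seminorm $\|B\cdot\|_1$. Taking the infimum over these $\beta$ in (7) shows that the output has value at most $F^*+\Gamma F_0/T$.

Each of the first $J$ runs thus replaces $F_0$ by at most $F^*+F_0/2$. After them, the value is at most $2F^*+2^{-J}F(\beta^0)$. The last run gives the stated bound, and summing the run lengths gives the number of rounds. ∎

*Proof of Theorem 3.* (a) We use Talagrand's theorem [11]: for every matrix $Z$ with $q$ columns, there is a matrix $Z'$ with $O(q\log2q)$ rows such that

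$$
\|Zu\|_1\le\|Z'u\|_1\le2\|Zu\|_1\quad\text{for all }u.
$$

Cohen and Peng [12] construct such a matrix by sampling and rescaling rows.

Each machine applies this theorem to its design with the response column appended. The master stacks the results, applies the theorem again, and divides by $N$. It obtains a matrix $(B,c)$ with

$$
N^{-1}\|(X,y)u\|_1\le\|(B,c)u\|_1\le4N^{-1}\|(X,y)u\|_1.
$$

This gives C1. Since $\tau_0|u|\le\rho_\tau(u)\le|u|$, it also gives

$$
F(\beta)\le\|c-B\beta\|_1+P(\beta)\le(4/\tau_0)F(\beta).
$$

The triangle inequality and $P\ge0$ yield C3. The middle expression is polyhedral and nonnegative, so it has a minimizer $\beta^0$, and $F(\beta^0)\le4F^*/\tau_0$. Apply Theorem 2 with $J=\lceil\log_2(4/\tau_0)\rceil$.

(b) For $j\ge2$, put

$$
Z_j^\pm=\sup_{\|\Delta\|_1\le1}\pm\frac{\|X_j\Delta\|_1-\|X_1\Delta\|_1}{n}.
$$

These nonnegative variables all have the same distribution. We use the standard symmetrization, contraction and bounded differences inequalities [32]. With independent Rademacher signs $\xi_i$,

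$$
\mathbb EZ_j^\pm\le2\,\mathbb E\Big\|\frac1n\sum_{i\in I_1}\xi_ix_i\Big\|_\infty\le\mu:=2K\sqrt{\frac{2\log2p}{n}}.
$$

Changing one of the $2n$ covariates changes $Z_j^\pm$ by at most $K/n$. Hence, for $s\ge0$,

$$
\mathbb E e^{sZ_j^\pm}\le\exp\{s\mu+s^2K^2/(4n)\}.
$$

For each sign, Jensen's inequality gives the same bound for the average over $j\ge2$. By Chernoff's bound, with probability at least $1-2\alpha$, both averages are at most $\mu+K\sqrt{\log(1/\alpha)/n}\le\nu$. On this event,

$$
\big|N^{-1}\|X\Delta\|_1-n^{-1}\|X_1\Delta\|_1\big|\le\nu\|\Delta\|_1\quad\text{for all }\Delta.
$$

This gives C1 and $\|B\Delta\|_1\le N^{-1}\|X\Delta\|_1+2\nu\|\Delta\|_1$. Taking $\Delta=\beta-\beta'$ and using the triangle inequality gives C3. ∎

The lower bound uses the following transport inequality. For $d\ge3$, every probability measure $\mu$ on $SO(d)$ has a coupling $(U,V)$ with Haar measure such that

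$$
\mathbb E\|U-V\|_F^2\le\frac8{d-2}\operatorname{KL}(\mu\,\|\,\mathrm{Haar}).\tag{A.7}
$$

It follows from the Bakry–Émery criterion and the Otto–Villani theorem [33], because the Ricci curvature of $SO(d)$ in the Hilbert–Schmidt metric is $(d-2)/4$ [34]. The coupling can be chosen measurably in $\mu$ [35, Corollary 5.22].

**Lemma A.4.** *Let $L=T+1$ and $d\ge24\sqrt{bT^3}$. Let $U_1,\dots,U_L$ be independent Haar matrices in $SO(d)$. Fix a unit vector $v_0$ and put $v_s=U_sv_{s-1}$. Suppose one worker holds the odd-indexed matrices, another holds the even-indexed ones, and all other inputs are fixed. The output $\widehat v$ of any $(T,b)$-protocol satisfies*

$$
\mathbb P(\|\widehat v-v_L\|_2\ge1/2)\ge7/18.
$$

*Proof of Lemma A.4.* Condition on the protocol's randomness. Let $\Pi_t$ consist of the two workers' messages in the first $t$ rounds. A worker's message in round $t$ is a function of $\Pi_{t-1}$ and its own matrices, and $\widehat v$ is a function of $\Pi_T$.

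Introduce independent uniform variables $\zeta_1,\dots,\zeta_L$, and attribute $\zeta_s$ to the owner of $U_s$. A worker's *holding* consists of its matrices and these variables. For $0\le t\le T$, let

$$
\mathcal G_t=\sigma(\Pi_t,U_1,\zeta_1,\dots,U_t,\zeta_t).
$$

The event that $\Pi_t$ takes a given value is the intersection of two events, one concerning each worker's matrices. For $t\ge1$, each of these is specified by $\Pi_{t-1}$ and that worker's message in round $t$. This has two consequences.

(i) The two holdings are independent given $\mathcal G_t$.

(ii) The conditional law $\mu_t$ of $U_{t+1}$ given $\mathcal G_t$ is determined by $\Pi_{t-1}$, the round-$t$ message of the owner of $U_{t+1}$, and that owner's earlier matrices. In particular, it is a function of $\Pi_{t-1}$ and that owner's holding.

The matrix $U_{t+1}$ is independent of $(U_s,\zeta_s)_{s\le t}$, and $\Pi_t$ takes at most $2^{2bT}$ values. Therefore

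$$
\mathbb E\operatorname{KL}(\mu_t\,\|\,\mathrm{Haar})=I\big(U_{t+1};\Pi_t\mid(U_s,\zeta_s)_{s\le t}\big)\le2bT\log2.
$$

Put $V_1=U_1$. For $1\le t\le T$, use $\zeta_{t+1}$ to realize the coupling (A.7). This gives a matrix $V_{t+1}$ that is a function of $(\mu_t,U_{t+1},\zeta_{t+1})$, is Haar distributed given $\mathcal G_t$, and satisfies

$$
\mathbb E\|U_{t+1}-V_{t+1}\|_F^2\le\frac{16bT\log2}{d-2}\le\frac{16bT}{d}.
$$

Define $\tilde v_0=v_0$ and $\tilde v_s=V_s\tilde v_{s-1}$. By induction, $\tilde v_s$ is uniform on the sphere given $\mathcal G_{s-1}$, and it is $\mathcal G_s$-measurable for $s\le T$.

Fix $1\le t\le T$ and condition on $\mathcal G_{t-1}$. The vector $\tilde v_t$ is then a function of $(U_t,\zeta_t)$. By (ii), the matrix $U_{t+1}-V_{t+1}$ is a function of the other worker's holding. By (i), the two are conditionally independent. Since $\tilde v_t$ is conditionally uniform,

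$$
\mathbb E\|(U_{t+1}-V_{t+1})\tilde v_t\|_2^2=\frac1d\,\mathbb E\|U_{t+1}-V_{t+1}\|_F^2\le\frac{16bT}{d^2}.
$$

Now $v_1=\tilde v_1$ and

$$
v_{t+1}-\tilde v_{t+1}=U_{t+1}(v_t-\tilde v_t)+(U_{t+1}-V_{t+1})\tilde v_t.
$$

Minkowski's inequality gives $(\mathbb E\|v_L-\tilde v_L\|_2^2)^{1/2}\le4T\sqrt{bT}/d\le1/6$. Thus $\|v_L-\tilde v_L\|_2>1/2$ has probability at most $1/9$.

Given $\mathcal G_T$, the output $\widehat v$ is fixed and $\tilde v_L$ is a symmetric unit vector. Since $\|\widehat v-\tilde v_L\|_2+\|\widehat v+\tilde v_L\|_2\ge2$, we have $\|\widehat v-\tilde v_L\|_2\ge1$ with probability at least $1/2$. The claim follows because $1/2-1/9=7/18$. ∎

*Proof of Theorem 4.* Let $L=T+1$ and $d=\lfloor p/L\rfloor$. Then $d\ge p/(4T)\ge24\sqrt{bT^3}$. Divide the first $Ld$ coordinates into blocks $\beta_{[1]},\dots,\beta_{[L]}\in\mathbb R^d$, and give the remaining coordinates zero columns. Put $\beta_{[0]}=v_0$.

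By [36], there is a matrix $\Phi$ with $O(d)$ rows $\phi_l^T$ such that

$$
\|u\|_2\le\|\Phi u\|_1\le2\|u\|_2\quad\text{for all }u\in\mathbb R^d.
$$

Let $\sigma_l=\|\phi_l\|_2/\sqrt d$. For a uniform unit vector $u$, we have $\mathbb E|\phi_l^Tu|\ge\sqrt{2/\pi}\,\sigma_l$, so $\sum_l\sigma_l\le3$. Set $q=\sqrt{2\log(200L)}\ge2$ and $\omega=8/\kappa\le1$, and define

$$
W_1(\beta)=\sum_{s=1}^L\sum_l\max\{q\sigma_l,|\phi_l^T\beta_{[s]}|\},\qquad
W_2(\beta)=\sum_{s=1}^L\|\Phi(\beta_{[s]}-U_s\beta_{[s-1]})\|_1.
$$

*(1) The data.* We have $|r|=\rho_\tau(r)+\rho_\tau(-r)$, and $\max(a,|r|)=\frac12(|r-a|+|r+a|)$ for $a\ge0$. So each term of $\omega W_1$ is the check loss of four observations, and we give these to the master. Each absolute value in $W_2$ is the check loss of two observations. We give these to $\mathcal M_2$ for odd $s$ and to $\mathcal M_3$ for even $s$. After padding with zero observations, every machine holds $n=O(p)$ observations, and

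$$
NF=\omega W_1+W_2.
$$

The family is indexed by $(U_1,\dots,U_L)\in SO(d)^L$.

*(2) The conditions.* Write $\Sigma(\Delta)=\sum_{s=1}^L\|\Phi\Delta_{[s]}\|_1$. Then $\|X_1\Delta\|_1=2\omega\Sigma(\Delta)$. Since $\|\Phi U_su\|_1\le2\|\Phi u\|_1$, the other rows contribute at most $6\Sigma(\Delta)$. Take $B=\kappa X_1/(2N)$, so that $\|B\Delta\|_1=8\Sigma(\Delta)/N$. This gives C1. Condition C2 is immediate, and C3 follows from $\Sigma\le W_1$.

*(3) A comparison point.* Let $v$ have blocks $v_1,\dots,v_L$, and put $R=16L/N$. Then $W_2(v)=0$ and $\|Bv\|_1\le R$. The minimum of $W_1$ is $W_0=Lq\sum_l\sigma_l>0$. Consequently,

$$
0<F^*\le F(v)\le\frac{\omega(W_0+2L)}N\le\frac{4\omega Lq}N.\tag{A.8}
$$

Now draw the $U_s$ independently from Haar measure. Each $v_s$ is uniform on the sphere, so $\mathbb P(|\phi_l^Tv_s|>a\sigma_l)\le2e^{-a^2/2}$ for $a\ge0$. Integrating this tail,

$$
\mathbb E\{W_1(v)-W_0\}\le6Le^{-q^2/2}=0.03.
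$$

Hence $W_1(v)\le W_0+1/4$ except with probability at most $0.12$.

*(4) The error.* Orthogonality of the $U_s$ and the triangle inequality give $W_2(\beta)\ge\|\beta_{[L]}-v_L\|_2$ for every $\beta$. By Lemma A.4, with probability at least $7/18-0.12>1/4$,

$$
N\{F(\widetilde\beta)-F(v)\}\ge\frac12-\frac\omega4\ge\frac14.
$$

By averaging, some fixed choice of the matrices has this property with probability at least $1/4$ over the protocol's randomness. Inequality (8) follows from $R=16L/N$, and (9) follows from (A.8). ∎

To verify Remark 2, note that all covariate entries in this construction are at most $2$ in absolute value. On the coordinates in use, $\|B\Delta\|_1\ge8\|\Delta\|_1/(N\sqrt p)$. Rounding those entries of each $g_j^t$ to within $4/(TN\sqrt p)$ therefore gives $\eta_t=1/(2T)$ in Theorem 1. Since $T\le p$ and $N=O(kp)$, this takes $O(\log kp)$ bits per entry.

## References

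[1] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," *ICML*, 2014.

[2] J. Wang, M. Kolar, N. Srebro, and T. Zhang, "Efficient distributed learning with sparsity," *ICML*, 2017.

[3] M. I. Jordan, J. D. Lee, and Y. Yang, "Communication-efficient distributed statistical inference," *Journal of the American Statistical Association*, vol. 114, 2019.

[4] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," *ICML*, 2020.

[5] R. Koenker and G. Bassett, "Regression quantiles," *Econometrica*, vol. 46, 1978.

[6] A. Hu, C. Li, and J. Wu, "Communication-efficient modeling with penalized quantile regression for distributed data," *Complexity*, Article ID 6341707, 2021.

[7] Y. Gu, J. Fan, L. Kong, S. Ma, and H. Zou, "ADMM for high-dimensional sparse penalized quantile regression," *Technometrics*, vol. 60, 2018.

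[8] X. Chen, W. Liu, X. Mao, and Z. Yang, "Distributed high-dimensional regression under a quantile loss function," *Journal of Machine Learning Research*, vol. 21, 2020.

[9] K. M. Tan, H. Battey, and W.-X. Zhou, "Communication-constrained distributed quantile regression with optimal statistical guarantees," *Journal of Machine Learning Research*, vol. 23, 2022.

[10] J. Chang, Y. Jiang, L. Yang, and W.-X. Zhou, "Communication-efficient distributed quantile regression via signed voting," arXiv:2611.40929, 2026.

[11] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proceedings of the American Mathematical Society*, vol. 108, 1990.

[12] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," *STOC*, 2015.

[13] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] Y. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming*, vol. 103, 2005.

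[15] Y. Nesterov, "Unconstrained convex minimization in relative scale," *Mathematics of Operations Research*, vol. 34, 2009.

[16] D. Durfee, K. A. Lai, and S. Sawlani, "$\ell_1$ regression using Lewis weights preconditioning and stochastic gradient descent," *COLT*, 2018.

[17] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

[18] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford, "Sparsifying generalized linear models," *STOC*, 2024.

[19] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," *STOC*, 2017.

[20] A. Jambulapati and K. Tian, "Revisiting area convexity: faster box-simplex games and spectrahedral generalizations," *NeurIPS*, 2023.

[21] A. Rakhlin and K. Sridharan, "Optimization, learning, and games with predictable sequences," *NeurIPS*, 2013.

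[22] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *Journal of Machine Learning Research*, vol. 12, 2011.

[23] J.-K. Wang and J. Abernethy, "Acceleration through optimistic no-regret dynamics," *NeurIPS*, 2018.

[24] J. Marcinkiewicz and A. Zygmund, "Quelques inégalités pour les opérations linéaires," *Fundamenta Mathematicae*, vol. 32, 1939.

[25] U. Ghai, E. Hazan, and Y. Singer, "Exponentiated gradient meets gradient descent," *ALT*, 2020.

[26] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme, "A trajectorial interpretation of Doob's martingale inequalities," *Annals of Applied Probability*, vol. 23, 2013.

[27] M. Beiglböck and P. Siorpaes, "Pathwise versions of the Burkholder–Davis–Gundy inequality," *Bernoulli*, vol. 21, 2015.

[28] D. J. Foster, A. Rakhlin, and K. Sridharan, "Online learning: sufficient statistics and the Burkholder method," *COLT*, 2018.

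[29] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[30] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, vol. 22, 1993.

[31] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[32] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[33] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *Journal of Functional Analysis*, vol. 173, 2000.

[34] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[35] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[36] T. Figiel, J. Lindenstrauss, and V. D. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Mathematica*, vol. 139, 1977.
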